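# Tight Collateral Bounds for Generic Superlight Clients with Rational Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Tang and Wang showed how a light client that cannot read a blockchain can evaluate $k$ chain predicates through rational relays and a smart contract. Suppose a relay gains at most $w$ from each wrong output. Their two-relay theorem then needs more than $2kw$ in deposits and fees. Their one-relay theorems need either a fee above $w$ per query or an outside monitor. We improve both cases, for rational parties with free computation and queries that do not depend on the play.

With two non-cooperative relays, any total above $w$ suffices for every $k$, and *every* sequential equilibrium is then truthful. No generic protocol can use less than $w$ if the client has no affordable fallback.

With one relay and no monitor, any positive fee suffices if the contract audits $M\ge1$ of the chain's $N$ transaction slots, once per session. For lookups of distinct transactions, a deposit of $O(w(k+N/M))$ is enough. We also give the exact conditions on fee, deposit and audit size. They are necessary in the worst case for generic protocols with pre-specified fees, when the chain's hash is a random oracle and the client hashes no chain data.

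## 1 Introduction

A shop's mobile wallet wants to know whether a payment is in the blockchain. It has been off-line for weeks and does not implement the chain's consensus. It can write to the chain by gossip, but it can read only by asking full nodes, which may profit from misleading it.

Lu, Tang and Wang [1] gave a game-theoretic solution. Full nodes called *relays* leave deposits in an arbiter contract and sign their answers. The client passes the answers to the contract, which pays or punishes. The client does constant work per query, and nothing depends on the consensus. The price is money, either locked or paid. This paper asks how much money is really needed.

### 1.1 Insufficiencies of known results

Let $p$ be the fee per query and $kd_F$ a relay's deposit. Let $w$ bound a relay's gain from one wrong output.

**Two relays need deposits linear in $k$.** Theorem 1 of [1] gives a truthful equilibrium for two non-cooperative relays when $d_F+p/2>w$. Deposits and fees thus exceed $2kw$. The authors note this growth and suggest periodic resets or outside collateral. The theorem also leaves open whether other equilibria are untruthful.

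**One relay needs a fee above the value at risk.** A single relay models a coalition of all the relays. The contract can verify that a transaction exists, but not that it is absent. Theorem 2 of [1] therefore pays $p$ for a proved claim and $p-r$ for an unproved one, and requires $r>w$. Theorem 3 of [1] avoids this fee by assuming another full node that does not cooperate with the relay.

**Later designs assume more.** The staked light client of Moshrefi et al. [2] checks inclusion and relies on an honest watcher. The bisection clients of [3, 4] need one honest prover. In the accountable RPC protocol of [5], the client obtains block headers from other sources. Guppy [6] adds a field to the headers and has the client check validator signatures. These designs tolerate irrational providers. They do not cover the setting of [1], where no node is honest and the client knows nothing about the consensus.

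### 1.2 Our results

**Contributions.**

- *A factor $2k$ for two relays.* The condition $d_F+p/2>w$ can be replaced by $d_F+p/2\ge w/(2k)$ (Theorem 1). With unequal stakes, any total of deposits and fees above $w$ makes every sequential equilibrium truthful (Theorem 2).

- *Small fees for one relay.* We replace the condition $r>w$ by $r+h(d_F+p-r)>w$, where $h$ is the strength of one final audit. The other condition of [1], $d_F+p-r>w$, is kept. Every sequential equilibrium is then truthful (Theorem 3). In particular, the deposit and fee that [1] requires for non-cooperative relays suffice under full collusion. For $k$ lookups of distinct transactions, this costs $\lceil (N/k)\ln(1+2w/p)\rceil$ extra Merkle openings in the whole session (Corollary 1).

- *Matching lower bounds.* Two relays need a total of $w$ if the client never falls back on its own full node (Theorem 4). Both one-relay conditions are necessary in the worst case, for pre-specified fees, a random-oracle hash and a client that hashes no chain data (Theorem 5). These bounds hold up to negligible terms and allow any number of rounds.

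**Solution in a nutshell.** Each relay has one stake for the whole session. With two relays, a stake is lost only through an event that the client sees, and that event ends the session. With one relay, the contract collects all unproved claims and tests them together against a single sample of the chain.

**Challenges & techniques.** The client is itself a player, so it cannot commit to a decision rule or be trusted to sample at random. For two relays we construct consistent beliefs, or use unequal stakes, so that its own best response gives the deterrence we need. For one relay we make the settlement constant-sum. The client's equilibrium challenge then costs the relay at least as much as a uniform one, and no randomness beacon is needed. Appendix C credits the earlier ideas that we use.

**Limits.** As in [1], parties are rational and computation is free. Theorems 2 and 3 punish a missing answer, so an irrational client could destroy a relay's stake. Theorem 1 has no such exposure. The audit is large when $k$ is small or when many queries hinge on one transaction. Theorem 5 shows that this cost is unavoidable in its model.

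## 2 Warm-up: reusing a deposit

Suppose one relay posts a deposit slightly above $w$, and suppose even that the contract detects every lie. This protects one query. It does not protect $k$ queries, because the client never learns that the deposit is gone. The relay can lie $k$ times and pay once.

So either the client must see the punishment, or the stake must cover all $k$ queries. Two non-cooperative relays allow the first option, since the client sees them disagree. One relay forces the second. However, a stake of order $kw$ is much more than one lie is worth, so a single lie need only be caught with probability of order $1/k$. Many lies must be caught with larger probability, but they usually leave many witnesses in the chain. Our audit balances these two effects.

## 3 Preliminaries

**Slots.** Each block commits to its transactions by a Merkle tree of depth at most $b$, built with a hash $\mathsf H$. Leaves are domain-separated from other hash inputs. A *slot* is a block together with a $b$-bit path, followed from the root until it reaches a leaf. Its content is that transaction and its hash.

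We write the chain as $X=(X_1,\dots,X_N)$. Here $N$ bounds the number of slots at the last query, and unused slots are blank. As in [1], the contract knows the block hashes. It can therefore check an *opening* of a slot, which consists of a header and a Merkle path.

**Equilibria.** A sequential equilibrium consists of strategies and beliefs. Each strategy is optimal at each of its player's information sets. Strategies and beliefs are a limit of completely mixed strategies and their Bayesian beliefs. Every finite game with perfect recall has a sequential equilibrium, and its strategies form a Nash equilibrium [7].

**Proof tools.** Only the audit for predicates with several witnesses uses the following two results. Distances in them are relative Hamming distances.

- *Local decoding* [8, 9]. There are a constant $\beta>0$, a polynomial-time binary code $\mathsf{Enc}$ and a polylogarithmic-time decoder with this property. Given $i$ and oracle access to a word within distance $\beta$ of $\mathsf{Enc}(y)$, the decoder returns the bit $y_i$ with probability at least $2/3$. It never errs on $\mathsf{Enc}(y)$ itself.

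- *PCPs of proximity* [10]. For every NP language $L$ of pairs $(a,u)$, there is a verifier that runs in time $\mathrm{poly}(|a|,\log|u|)$ and reads polylogarithmically many bits of $u$ and of a proof. If $(a,u)\in L$, it always accepts a proof computable in polynomial time from an NP witness. If $u$ is at distance more than $\beta$ from every $u'$ with $(a,u')\in L$, it rejects every proof with probability at least $1/2$.

All sizes and amounts of money are polynomially bounded in the security parameter $\lambda$.

## 4 Problem Formulation

### 4.1 Readings from the blockchain

A *chain predicate* [1] refers to a prefix of the chain. It is true if some nonempty set of at most $\ell$ transactions in that prefix passes a given polynomial-time test. We take $\ell$ to be constant. Openings of such a set prove that the predicate is true.

An *instance* is a tuple $(X,P_1,\dots,P_k)$. Chance draws it from an arbitrary distribution with finite support, independently of the play. This covers the independent truth values of [1], and also correlated ones.

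**Definition 1.** Let $s$ be an integer with $1\le s\le\min(k,N)$. An instance has *spread* $s$ if, for every $a$, changing $a$ slots of $X$ turns at most $ak/s$ of its predicates from true to false.

Every instance has spread $1$. An instance has spread $k$ if its true predicates have pairwise disjoint witnesses, as in lookups of distinct transactions. Spread matters only for one relay.

### 4.2 System & adversary model

The parties are a client, one or two relays and a contract. Communication is synchronous. After setup, the client can write to the contract but cannot read it. The relays see the chain and the contract. Two relays are always taken to be non-cooperative: each maximizes its own utility, and they have no private channel to each other.

At query $q$, the client learns $P_q$. Once it is requested, the relays also learn $P_q$ and its value. Following [1], a relay has three actions:

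- $t$: send the true value;
- $f$: send the opposite value;
- $x$: send nothing valid.

The client decides whether to make each request and whether to forward each claim. It then privately outputs True or False, or takes the fallback $O$ of running its own node. The fallback enters the game only through its cost.

As in [1], strings are mapped to actions. We treat forged signatures and broken commitments as impossible, which gives a finite game with perfect recall. Restoring negligible utility terms for these events turns an equilibrium into a $\mathrm{negl}(\lambda)$-sequential equilibrium in the sense of [1]. Statements about *every* equilibrium refer to exact equilibria of the finite game.

### 4.3 Economic factors

A wrong output costs the client $v>0$, and $O$ costs $c\in(0,\infty]$. A wrong output on a requested predicate gives each relay a benefit in $[0,w]$, where $w>0$. The benefit may depend on the relay, the query and the instance. Utilities add these amounts to the payments.

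If a session ends early, the client must decide the remaining predicates unaided, and the relays gain nothing from those decisions. In [1], an abort instead ends the game at no further cost. Theorem 1 holds under either convention. Under the convention of [1], Theorems 2 and 3 hold when the refund $\delta$ of Section 5 exceeds $\min(c,v)$.

### 4.4 Security goal

A terminal history is *good* if:

- all $k$ predicates are requested;
- all claims are true and are forwarded;
- the client outputs every true value without using $O$;
- each relay receives its deposit and its specified fees.

The goal in [1] is that some sequential equilibrium ends in a good history with probability one. We call the game *fully secure* if a sequential equilibrium exists and all of them have this property.

## 5 The light-client protocol

**Setup phase.** The $m\in\{1,2\}$ relays register their keys and place their deposits. The client prepays the fees $kp$. It also deposits $(m+1)k\delta$, where $\delta>0$ may be arbitrarily small.

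**Query phase.** For $q=1,\dots,k$, while the session is live:

1. *Request.* The client sends $P_q$ to the contract.
2. *Response.* Each relay sends the client a *claim*. This is a truth value, signed together with the session identifier, $q$ and $P_q$.
3. *Feedback.* The client forwards each claim to the contract.
4. *Output.* If all claims are present and agree, the client outputs their value.

The contract refunds $\delta$ for each request and each claim that arrives by its deadline. A missing request, a missing claim or a disagreement ends the session. The client can recognize each of these events by itself. Money that no rule assigns is burnt.

Proofs go directly from a relay to the contract, when the contract asks for them. This happens only at the end of the session, where supplying proofs that pass strictly raises the relay's payout. We therefore treat that move as automatic.

In a good history the client pays at most $p$ per query. As in [1], it prefers the protocol to its own node when $c>p$.

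## 6 Incentives and their security

Proofs are deferred to Appendix A.

### 6.1 Incentive for two relays with equal stakes

When two claims disagree, the contract runs a *dispute*. The relay that claimed True wins if it proves the predicate. Otherwise the other relay wins. Thus the truthful relay always wins.

**Mechanism I.** Each relay deposits $kd_F$, and the relays respond simultaneously. Put $W=k(d_F+p/2)$.

- After $k$ pairs of equal claims, each relay receives $W$.
- On a disagreement, the winner receives $2W$ and the loser nothing.
- On a missing request or claim, each relay gets its deposit back.

**Theorem 1.** *Let two non-cooperative relays use Mechanism I with*
$$d_F+\frac p2\ \ge\ \frac{w}{2k}.$$
*Then, for every instance distribution, some sequential equilibrium ends in a good history with probability one.*

**Interpretation.** This is the conclusion of [1, Theorem 1] with the threshold divided by $2k$. A deposit of $w/2$ per relay supports any number of queries, and no relay deposit is needed once $kp\ge w$. A truthful relay never loses its deposit. In equilibrium the contract verifies no Merkle proof.

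### 6.2 Incentive for two relays with unequal stakes

**Mechanism II.** Relay $i$ deposits $D_i$ and is promised fees $K_i\ge0$, with $K_1+K_2=kp$. Put $W_i=D_i+K_i$. In each query, relay 1 (the *leader*) responds first, and the client forwards its claim. Relay 2 (the *follower*) reads that claim in the contract and then responds.

- After $k$ pairs of equal claims, or on a missing request, relay $i$ receives $W_i$.
- On a disagreement, the winner receives $W_1+W_2$ and the loser nothing.
- At the first missing claim, the relay that owed it receives nothing. The other receives its own $W_i$.

**Theorem 2.** *Let two non-cooperative relays use Mechanism II with $W_1>w$ and $W_2>0$. Then the game is fully secure for every instance distribution.*

**Interpretation.** For $p>0$, take $D_2=0$ and a small $K_2>0$. Then any total $D_1+D_2+kp>w$ suffices. Ruling out untruthful equilibria thus costs one more round per query and an arbitrarily small amount of extra money.

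### 6.3 Incentive for one relay

Call a predicate *denied* if the relay claimed that it is false. An *audit* of the denied predicates has three steps:

1. The relay commits to a string $\pi$ of bounded length.
2. The client picks a challenge $\omega$ from a finite set. A default is used if it sends none.
3. The relay opens the slots and the bits of $\pi$ that $\omega$ selects, and the contract accepts or rejects.

**Definition 2.** An audit has *strength* $h$ on an instance if the following hold for every set of denied predicates.

- If all of them are false, the relay can efficiently compute a $\pi$ that is accepted for every $\omega$.
- If $j$ of them are true, every $\pi$ is rejected with probability at least $hj/k$ over a uniform $\omega$.

**Mechanism III.** The relay deposits $kd_F$. Fix $r\in[0,p]$.

- On a missing request, the relay receives $k(d_F+p)$. On a missing claim, it receives nothing.
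- After the $k$-th output, the relay must prove each of its True claims and pass the audit.
- If it does, and it denied $n$ predicates, it receives $k(d_F+p)-rn$. Otherwise it receives nothing. In both cases the client receives the rest of $k(d_F+p)$.

**Theorem 3.** *Let one relay use Mechanism III, with an audit of strength $h$ on every instance in the support of the distribution. The game is fully secure if*
$$d_F+p-r>w \tag{A}$$
*and*
$$r+h\,(d_F+p-r)>w. \tag{B}$$

**Interpretation.** At $h=0$ these are the conditions that [1, Theorem 2] places on the relay's deposit and fee. For $h>0$, a refundable deposit can replace the fee, and $p$ can be arbitrarily small.

### 6.4 Instantiating the audit

The probability that a uniformly random set of $M$ slots meets a fixed set of $s$ slots is
$$h(s,M)=1-\binom{N-s}{M}\Big/\binom NM .$$

**Proposition 1.** *Let $0\le M\le N$. For instances of spread $s$, there are audits that open $M$ slots and have the following strengths.*

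1. *For $\ell=1$, the strength is $h(s,M)$, and $\pi$ is empty.*
2. *For any constant $\ell$, the strength is $(1-2^{-\lambda})h(s,M)$. The contract reads $(M+1)\,\mathrm{poly}(\lambda,\log N)$ bits of $\pi$.*

**Corollary 1.** *Suppose that $p>0$ and $d_F+p/2>w$, and that all instances have spread $s$. Take $r=0$ and*
$$M=\min\Big\{N,\ \Big\lceil \frac Ns\ln\Big(1+\frac{2w}{p}\Big)\Big\rceil\Big\}.$$
*Then Mechanism III with one relay is fully secure. For $\ell>1$, this requires $\lambda$ to be large enough.*

## 7 Limits of generic protocols

We now allow any polynomial-time protocol, with any number of rounds. We call it *generic* if it obeys the following restrictions, which formalize the setting of [1].

1. After setup, the client sees only its predicates, the clock, its own coins and the relays' messages. It is off-line until it raises its first query.
2. The contract's code, state, incoming messages and coins are public to the relays. Its only direct access to the chain is through the block hashes.
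3. The protocol ignores the consensus fields of headers. A relay can therefore privately build a chain with any contents.

Such a protocol is *secure on a distribution* if its prescribed strategies always give correct outputs and the specified payments, and no relay gains non-negligibly from a polynomial-time deviation. The prescribed strategies, including their off-path behaviour, may depend on the distribution. This requirement is weaker than the security goal of [1].

In both theorems below, each wrong output gives a relay exactly $w$. Proofs are in Appendix B.

**Theorem 4.** *There is an instance distribution with the following property. Consider a generic two-relay protocol in which relay $i$ can lose at most $D_i$ and honest relays earn at most $kp$ in total. Suppose the client never takes $O$. If the protocol is secure on this distribution, then*
$$D_1+D_2+kp\ \ge\ w-\mathrm{negl}(\lambda).$$

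When $c>v/2$, a coin toss is strictly better than $O$ under any belief, so a sequentially rational client never takes $O$. In that range Theorems 1 and 2 are optimal, including the constant.

**Theorem 5.** *Let $\mathsf H$ be a random oracle, let $s\le N$ divide $k$, and let $0\le M\le N$ be an integer. There is a distribution of instances with $\ell=1$ and spread $s$ that has the following property. Consider a generic one-relay protocol in which:*

- *the relay can lose at most $kd_F$;*
- *an honest relay earns $p$ per true predicate and $p-r$ per false one, where $0\le r\le p$;*
- *in honest runs with all predicates false, the contract hashes at most $M$ of the chain's transactions in expectation, and the client hashes none.*

*If the protocol is secure on this distribution, then*
$$d_F+p-r\ge w-\mathrm{negl}(\lambda),\qquad r+h(s,M)(d_F+p-r)\ge w-\mathrm{negl}(\lambda).$$
*If the client also hashes transactions and $M$ counts those too, the same holds with $2h(s,M)$ in place of $h(s,M)$.*

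**Interpretation.** In this model, (A) and (B) describe the exact boundary. At $M=0$, the large fee of [1] is unavoidable. For $M\ge1$ and $p\le w/2$, the estimates in Lemma 3 show that the least sufficient deposit is
$$kd_F=\Theta\Big(kw\cdot\max\Big\{1,\frac{N}{sM}\Big\}\Big).$$
At spread $k$ this is $\Theta(w(k+N/M))$, compared with $O(w)$ for two non-cooperative relays.

## 8 Discussions on concrete parameters

**Two relays.** Take $k=10^4$, $w=10^4$ and $p=0.1$. The condition of [1] asks each relay for about $10^8$. Theorem 1 asks each for $4{,}500$.

**One relay.** Take $N=10^8$, $s=k=10^5$ and $p=w/1000$. Corollary 1 uses $7{,}602$ openings, fewer than $0.08$ per query. The fee is a thousandth of what [1, Theorem 2] requires. These figures come from the formulas; we have not implemented the contracts.

**The client's cost.** The client handles one or two signed bits per query. For the audit it can send a short seed, which the contract expands with a pseudorandom generator secure against polynomial-size circuits. For fixed $X$ and $\pi$, rejection is an efficient test of the challenge. The strength therefore falls only by a negligible amount.

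**Using the code of the hash.** A succinct argument about the circuit of $\mathsf H$ can certify all denials, at the cost of proving the hashing of the whole chain. It falls outside the random-oracle bound (B). It remains subject to (A) and to Theorem 4, whose proofs do not use the oracle.

## 9 Conclusion & Future Outlook

With two non-cooperative rational relays, the value of one query is enough collateral for a whole session. With one relay, deposits and fees must cover all the queries, but an audit removes the need for large fees or a monitor.

Three questions remain. Can the threshold of Theorem 2 be reached with equal stakes? Can full security be combined with the protection that Mechanism I gives against irrational clients? How do the thresholds change when evaluating a predicate takes costly effort?

## Appendix A. Proofs for the security theorems

Deposits and past benefits are sunk, so we omit them when comparing continuations. A relay's *payout* is what it receives when the session ends. "On path" means reached with positive probability in the equilibrium under discussion.

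### A.1 Proof for Theorem 1

The relays play $t$ everywhere. The client always requests and forwards. We first construct its beliefs, and then its outputs.

*Trembles.* Fix $\eta\in(0,1/4)$. We define completely mixed relay strategies by induction on $q$. Let $g$ consist of $P_1,\dots,P_q$ and all earlier claims. In a live session, all parties know $g$. Let $\rho$ be the probability that $P_q$ is true given $g$, under the trembles already defined. The client's own moves depend only on its view, so they cancel from Bayes' rule.

Each relay independently plays $x$ with probability $\eta$. If $0<\rho<1$, it plays $f$ with probability $\eta(1-\rho)$ when $P_q$ is true, and with probability $\eta\rho$ when $P_q$ is false. If $\rho\in\{0,1\}$, it plays $f$ with probability $\eta$. The remaining probability, at least $1-2\eta$, goes to $t$.

*Beliefs.* Whether $\rho\in\{0,1\}$ does not depend on $\eta$, and in that case the client knows the value. Suppose $0<\rho<1$.

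- After two True claims, the posterior odds of false against true are at most
$$\frac{(1-\rho)(\eta\rho)^2}{\rho(1-2\eta)^2}\le\frac{\eta^2}{(1-2\eta)^2}.$$
- After one True claim and one silence, they are at most
$$\frac{(1-\rho)\,\eta\rho\,\eta}{\rho(1-2\eta)\,\eta}\le\frac{\eta}{1-2\eta}.$$
- The corresponding cases with False claims are symmetric.
- After a disagreement, each truth value has weight $\eta\rho(1-\rho)$ times a factor in $[1-2\eta,1]$.

Let $\eta\to0$ along a subsequence on which the client's beliefs about the instance converge. Unless it already knows the value, the client then believes any unopposed claim, and assigns probability $1/2$ after a disagreement.

At every output decision, let the client choose optimally for these beliefs, treating True and False symmetrically in a tie. Add vanishing trembles to its strategy and pass to a further subsequence. This gives consistent beliefs for all players. Under them, each relay is sure that the other plays $t$ in the current query.

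*The relays are rational.* From any information set, playing $t$ throughout yields $W$. Consider the first deviation of any other plan. It ends the session, and the outputs between the information set and that query are correct.

- After $x$, the client outputs the true value, so the deviator gets $kd_F\le W$.
- After $f$, the deviator loses the dispute and the client errs with probability at most $1/2$. The deviator expects at most $w/2\le W$.

*The client is rational.* Its outputs are optimal by construction. If the session can continue, requesting and forwarding earn every remaining refund and make every later output correct. Nothing is better. If the session ends regardless, forwarding still earns $\delta$ per claim. This holds under both conventions of Section 4.3.

The resulting play is good. ∎

### A.2 Proof for Theorem 2

In Mechanism III, call the only relay the leader.

**Lemma 1.** *In every sequential equilibrium of Mechanism II or III:*

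1. *The client requests and forwards at every information set where it can.*
2. *At an on-path output decision where the client holds the leader's claim, its expected loss is at most $v$ times the conditional probability that the claim is false. In particular, it outputs a claim that is surely true.*

*Proof.* (1) An omission ends the session, and the client receives no more money. Compare any continuation that starts with an omission to the following plan. Send the message, omit all later messages, ignore anything further that arrives, and choose outputs as after the omission. The joint law of outputs and instance is unchanged, and the client receives at least $\delta$ more. So the omission is not optimal under any belief.

Under the convention of [1], an extra request adds one decision, which costs at most $\min(c,v)$. The same comparison works when $\delta>\min(c,v)$.

(2) Outputs are private. The client could copy the claim and afterwards behave as if it had drawn its equilibrium output. This changes only the current loss, which becomes $v$ times the probability that the claim is false. The last assertion follows since $v,c>0$. ∎

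**Deferred proof for Theorem 2.** A sequential equilibrium exists by [7]. Fix any one. By Lemma 1(1), relay $i$ secures at least $W_i$ from any of its information sets by playing $t$ from then on.

Suppose that $f$ or $x$ is played on path, and let $q$ be the last query at which this happens. On path, all claims after query $q$ are true. By Lemma 1(2), the corresponding outputs are correct and give no benefit. We use the fact that an action played with positive probability, followed by equilibrium play, must be optimal.

*Step 1: the follower exposes a lie at query $q$.* Take an on-path information set of the follower at query $q$ where the leader's claim is false. Playing $t$ wins the dispute and yields at least $W_1+W_2$. Playing $x$ yields at most $w$. If $f$ has positive probability, play stays on path after it, so it yields at most $w+W_2$. Since $W_1>w$, the follower plays $t$.

*Step 2: the leader is truthful at query $q$.* Take an on-path information set of the leader at query $q$. If $f$ has positive probability, Step 1 applies after it, so it yields at most $w$. Playing $x$ also yields at most $w$. The leader can secure $W_1>w$, so it plays $t$.

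*Step 3: the follower is truthful at query $q$.* By Step 2 and Lemma 1(2), every on-path output at query $q$ is correct. An on-path $f$ or $x$ therefore gives the follower no benefit and no payout. It can secure $W_2>0$, so it plays $t$.

Steps 2 and 3 contradict the choice of $q$. Hence only $t$ is played on path, and by Lemma 1 the terminal history is good. ∎

### A.3 Proof for Theorem 3

Put $B=d_F+p-r$ and $\gamma=\min\{B,\ r+hB\}-w$. Conditions (A) and (B) say that $\gamma>0$. Let
$$U=k(d_F+p)-r\cdot\#\{q:P_q\text{ is false}\}$$
be the honest payout, so that $U\ge kB$. Let $J$ count the queries at which the relay plays $f$ or $x$.

**Lemma 2.** *Suppose the client always requests and forwards, and chooses $\omega$ uniformly and independently of the past. Then every relay strategy satisfies*
$$\mathbb E[\text{payout}]\le\mathbb E[U]-(w+\gamma)\,\mathbb E[J].$$

*Proof.* Condition on the instance and on all moves other than the challenge.

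If some claim is missing, or some True claim is false, then the payout is $0$. Since $J\le k$, we have $0\le U-kB\le U-J(w+\gamma)$.

Otherwise exactly $J$ true predicates were denied. Passing pays $U-rJ$, which is at least $kB$ because at most $k$ predicates were denied. The audit rejects with probability at least $hJ/k$. The expected payout is therefore at most
$$U-rJ-\frac{hJ}{k}\,kB=U-J(r+hB)\le U-J(w+\gamma).\qquad∎$$

**Deferred proof for Theorem 3.** A sequential equilibrium exists by [7]. Fix any one. By Lemma 1(1), the client always requests and forwards.

*Payout.* The client could replace its challenge by a uniform one. The challenge comes after all outputs, so this changes neither the outputs, nor the refunds, nor $J$. At settlement the client receives $k(d_F+p)$ minus the relay's payout. Since the replacement is not profitable, the relay's expected equilibrium payout is at most its expected payout under a uniform challenge. So the bound of Lemma 2 holds in equilibrium.

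*Benefit.* Consider an on-path output decision for a requested predicate. The probability of a wrong output is at most the probability that the claim is false or missing. This follows from Lemma 1(2) if a claim is present, and is trivial otherwise. Summing over these decisions, the relay's expected benefit is at most $w\,\mathbb E[J]$.

Thus payout and benefit together have expectation at most $\mathbb E[U]-\gamma\,\mathbb E[J]$. On the other hand, the relay can tell the truth and commit to an honest $\pi$. It then passes every challenge and obtains at least $U$. Hence $\mathbb E[J]=0$.

By Lemma 1(2), the client outputs every true value, so there is no benefit. The payout is at most $U$ and has expectation at least $\mathbb E[U]$. It therefore equals $U$ with probability one. ∎

### A.4 Proofs for the audits

**Lemma 3.** *The function $h(a,M)$ is symmetric, and is nondecreasing and concave in each integer argument. It satisfies*
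$$1-e^{-aM/N}\le h(a,M)\le\min\{1,\ aM/N\}.$$
*If $0\le j\le k$ and $a\ge js/k$, then $h(a,M)\ge(j/k)\,h(s,M)$.*

*Proof.* The value $h(a,M)$ is the probability that independent uniform sets of sizes $a$ and $M$ meet, which gives symmetry. For $M\ge1$,
$$h(a+1,M)-h(a,M)=\binom{N-a-1}{M-1}\Big/\binom NM .$$
This is nonnegative and nonincreasing in $a$. The case $M=0$ is trivial.

Sampling without replacement misses an $a$-set with probability at most $(1-a/N)^M$, which gives the lower estimate. The upper estimate is a union bound.

For the last claim, use monotonicity if $a\ge s$. If $a<s$, concavity and $h(0,M)=0$ give $h(a,M)\ge(a/s)h(s,M)$. ∎

**Deferred proof for Proposition 1.** In both audits, $\omega$ includes a uniform set $S$ of $M$ slots, which the relay opens.

(1) The contract rejects if an opened slot witnesses a denied predicate. This never happens when all denied predicates are false.

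Suppose $j$ of them are true, and let $A$ be the set of slots that witness some denied predicate. Blanking $A$ makes those $j$ predicates false, so $|A|\ge js/k$ by Definition 1. The audit rejects when $S$ meets $A$. By Lemma 3, this has probability at least $(j/k)h(s,M)$.

(2) Encode slot contents by strings of equal length, reading ill-formed strings as blank. Let $F$ be the list of denied predicates. The language
$$L=\{(F,\mathsf{Enc}(Y)):\ Y\text{ is a list of slot contents on which all of }F\text{ are false}\}$$
is in NP, since $\ell$ is constant. The relay commits to $\pi=(u,\phi)$. An honest relay takes $u=\mathsf{Enc}(X)$ and lets $\phi$ be a proof of proximity for $(F,u)\in L$. Using independent coins from $\omega$, the contract makes two checks.

- It runs the proximity verifier $\lambda$ times.
- For each slot in $S$, it decodes each bit of that slot from $u$ and compares it with the opening. Each bit is the majority of $O(\lambda)$ decodings, enough for error at most $2^{-\lambda}$.

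If all of $F$ are false, the honest $\pi$ always passes. Now suppose $j\ge1$ of them are true, and fix any $\pi$.

If $u$ is at distance more than $\beta$ from every $u'$ with $(F,u')\in L$, the first check rejects with probability at least $1-2^{-\lambda}$.

Otherwise, fix a $Y$ on which all of $F$ are false and such that $u$ is within distance $\beta$ of $\mathsf{Enc}(Y)$. The set $A=\{i:Y_i\ne X_i\}$ does not depend on $\omega$, and $|A|\ge js/k$ by Definition 1. So $S$ meets $A$ with probability at least $(j/k)h(s,M)$. Given such an $S$, fix a slot $i\in S\cap A$ and a bit at which $Y_i$ and $X_i$ differ. With probability at least $1-2^{-\lambda}$, decoding returns the bit of $Y_i$, and the second check rejects. ∎

**Deferred proof for Corollary 1.** Condition (A) is immediate. If $M=N$, then $h(s,M)=1$. Otherwise Lemma 3 gives
$$h(s,M)\ge1-\frac{p}{p+2w}=\frac{w}{w+p/2}.$$
Since $d_F+p>w+p/2$, in both cases $h(s,M)(d_F+p)>w$. This is (B). The strict inequality survives the factor $1-2^{-\lambda}$ when $\lambda$ is large. Theorem 3 now applies. ∎

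## Appendix B. Proofs for the lower bounds

Here utilities are measured net of deposits. Each distribution consists of two equally likely *worlds*, $\mathsf T$ and $\mathsf F$. Each deviation changes the play in only one world, so its gain conditional on that world must be negligible.

### B.1 Proof for Theorem 4

All predicates ask whether a fixed transaction $z$ is in the chain. In world $\mathsf T$, the first block after setup contains $z$. In world $\mathsf F$, no block does. The queries come after that block. Let $K_i^{\mathsf T}$ and $K_i^{\mathsf F}$ be the expected honest earnings of relay $i$ in the two worlds.

Consider the following experiment. Run the setup, and then make two copies of the contract, one on the chain of each world. Relay 1 runs its prescribed strategy with the $\mathsf T$-copy. Relay 2 runs its prescribed strategy with the $\mathsf F$-copy. Neither writes to the other copy. Both talk to the one client, whose contract messages reach both copies. Let $\alpha$ be the probability that the client outputs True on $P_1$. Since it never takes $O$, it outputs False with probability $1-\alpha$.

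This experiment is an execution in world $\mathsf T$ in which only relay 2 deviates. On seeing $z$, relay 2 stops writing to the real contract and privately simulates the $\mathsf F$-chain and the $\mathsf F$-copy. It can do so because the contract's state and the client's messages to it are public. Hence
$$(1-\alpha)w-D_2\le K_2^{\mathsf T}+\mathrm{negl}(\lambda).$$

The experiment is equally an execution in world $\mathsf F$ in which only relay 1 deviates. Hence
$$\alpha w-D_1\le K_1^{\mathsf F}+\mathrm{negl}(\lambda).$$

Adding gives $w\le D_1+D_2+K_2^{\mathsf T}+K_1^{\mathsf F}+\mathrm{negl}(\lambda)$. Exchanging the roles of the relays gives the same bound with $K_1^{\mathsf T}+K_2^{\mathsf F}$. Average the two bounds, and use that the total earnings in each world are at most $kp$. ∎

### B.2 Proof for Theorem 5

*The distribution.* A transaction is an address together with a uniform $\lambda$-bit salt. Fix distinct addresses $a_0,a_1,\dots,a_s$. The $N$ slots are appended in full blocks, after setup and before the first query. For each $u\in\{1,\dots,s\}$, exactly $k/s$ predicates ask whether some transaction has address $a_u$.

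In world $\mathsf F$, every transaction has address $a_0$. In world $\mathsf T$, uniformly random distinct slots $i_1,\dots,i_s$ instead hold transactions $z_1,\dots,z_s$ with addresses $a_1,\dots,a_s$. All these instances have spread $s$. An honest relay earns $k(p-r)$ in world $\mathsf F$ and $kp$ in world $\mathsf T$.

*The first inequality.* The relay follows the protocol until all slots have appeared. If it is in world $\mathsf F$, it samples a chain of world $\mathsf T$. It simulates the contract and an honest relay on that chain from the end of setup, and lets the simulated relay talk to the client.

The client has been off-line, so its view is distributed as in an honest run of world $\mathsf T$. It outputs True $k$ times, and every output is wrong. Thus
$$kw-kd_F\le k(p-r)+\mathrm{negl}(\lambda),$$
which is the first inequality.

*The second deviation.* The relay runs a simulated honest relay and a simulated contract on a private version of the chain. Whenever a transaction $z_u$ with $u\ge1$ appears, it draws a fresh transaction with address $a_0$ and puts it in that slot of the private chain. From then on, it answers the simulation's oracle queries with the hash values of these two leaves exchanged.

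The simulated contract receives the client's real messages and the public coins. The simulated relay's messages go to the simulated contract and also to their real recipients. In world $\mathsf F$, this strategy coincides with the honest one.

*A coupling.* Let $E$ be an honest run in world $\mathsf F$, with chain $X$ and oracle $\mathsf H$. Independently of $E$, draw $i_1,\dots,i_s$ and $z_1,\dots,z_s$. Obtain $X'$ from $X$ by replacing each $X_{i_u}$ with $z_u$. Obtain $\mathsf H'$ from $\mathsf H$ by exchanging its values at the leaves $X_{i_u}$ and $z_u$, for each $u$.

We may ignore the negligible event that two salts coincide. Given the transactions and positions, $\mathsf H'$ is a uniformly random oracle. So $(X',\mathsf H')$ is distributed as world $\mathsf T$. The displaced transactions $X_{i_u}$ are independent of it, and we use them as the deviating relay's fresh draws. All other coins are those of $E$. By construction, $(X',\mathsf H')$ and $(X,\mathsf H)$ have the same leaf hashes, and hence the same block hashes.

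Define two events in $E$:

- $\mathsf{Rare}$: some party hashes a $z_u$, or hashes an $X_i$ before slot $i$ appears.
- $\mathsf{Hit}$: the contract hashes some $X_{i_u}$.

The event $\mathsf{Rare}$ requires guessing an unseen salt, so it has negligible probability.

Outside $\mathsf{Rare}$, induction on the steps shows that the simulated relay, the simulated contract and the client behave exactly as in $E$. Indeed, the two simulated parties receive answers according to $\mathsf H$, and the client queries no point at which $\mathsf H$ and $\mathsf H'$ differ. So the client outputs False $k$ times in world $\mathsf T$, and the relay gains $kw$.

If $\mathsf{Hit}$ also fails, the real contract queries no such point either. It behaves as in $E$, and the relay earns $k(p-r)$. If $\mathsf{Hit}$ occurs, the relay loses at most $kd_F$. Security therefore gives
$$kp\ \ge\ kw+k(p-r)-\Pr[\mathsf{Hit}]\cdot k(d_F+p-r)-\mathrm{negl}(\lambda).$$

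Let $R$ be the number of transactions of $X$ that the contract hashes in $E$. The positions $i_u$ are independent of $E$, so $\Pr[\mathsf{Hit}]=\mathbb E[h(s,R)]$. By Lemma 3, the piecewise linear extension of $h(s,\cdot)$ is concave and nondecreasing. Since $\mathbb E[R]\le M$, Jensen's inequality gives $\Pr[\mathsf{Hit}]\le h(s,M)$. Dividing by $k$ proves the second inequality.

*A client that hashes.* Let $\mathsf{Hit}$ and $R$ include the client's queries. Outside $\mathsf{Rare}\cup\mathsf{Hit}$, nothing changes. On $\mathsf{Hit}$, the relay may also lose the benefit $kw$. We obtain
$$r+h(s,M)\,(w+d_F+p-r)\ge w-\mathrm{negl}(\lambda).$$
The first inequality still holds and bounds $w$ by $d_F+p-r+\mathrm{negl}(\lambda)$. This gives the factor $2$. ∎

## Appendix C. Other Pertinent Work

**Contracts between two providers.** The request, response and feedback pattern, the client's refund and the fee difference $r$ come from [1]. Giving a liar's deposit to its truthful rival is the Prisoner's contract of Dong et al. [11]. They prove uniqueness of equilibrium for one task, with an honest client and a trusted arbiter. Sequential challenges [12] and unequal rewards [13] are established ways of removing unwanted equilibria. Theorems 1, 2 and 4 determine the total stake for a whole session with a strategic client that cannot read the contract.

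**Audits and pooled penalties.** Using one penalty to enforce many periods appears in [14]. Trading the size of a fine against the chance of detection goes back to Becker [15], and was applied to outsourced computation in [16]. Rational proofs [17] use randomized payments to elicit answers from one prover. Shang, Yu and Chen [18] show that one-round incentive conditions can fail under repeated partial slashing. Our audit for $\ell>1$ follows the pattern of Kilian's argument [19] and of arguments of proximity [20].

**Lower-bound methods.** The experiment in Appendix B.1 is a scenario argument in the style of [21]. Changing a random oracle at a few hidden points is a standard method. Barbara, Chiesa and Guan [22] show that succinct arguments about random-oracle computations do not exist. Theorem 5 is an economic counterpart for chain predicates: it states how much collateral compensates for each shortfall in verification.
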